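# Integer Bound Propagation Is NP-Complete: A Proof by Casting Out Nines

Claude

*Autonomous unpublished manuscript*

## Abstract

Bound propagation narrows the intervals of integer variables until no constraint can narrow them further. Bordeaux, Katsirelos, Narodytska and Vardi proved that, with numbers written in binary, deciding whether this process ends with non-empty intervals is NP-complete, even for linear inequalities in two variables with coefficients of opposite signs. Their proof rests on a hardness theorem of Lagarias from Diophantine approximation. We give a short, self-contained reduction from Subset Sum. It uses neither primes nor the Chinese Remainder Theorem, only the fact that a number written in base $B$ is congruent to its digit sum modulo $B-1$. The constraint graph of the resulting instances is a path.

## 1. Introduction and Overview of the Main Results

A constraint solver usually represents a large integer domain by its two endpoints. Each constraint tightens some of these endpoints, and the solver repeats the tightening until it reaches a common fixpoint or a domain becomes empty. For linear constraints each step is cheap, but the number of steps can be exponential in the length of the input. Bordeaux, Katsirelos, Narodytska, and Vardi (2011) showed that no other algorithm decides the outcome in polynomial time, unless P = NP. The purpose of this paper is to give a simpler proof of their theorem.

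### 1.1 Bound Propagation and Remainders

Consider the system

$$x = 2y, \qquad x = 2z+1, \qquad \text{with initial bounds } x,y,z\in[0,10^9].$$

The second constraint gives $x\ge1$. The first then gives $y\ge1$, hence $x\ge2$. The second now gives $z\ge1$, hence $x\ge3$, and so on until a domain is empty. Because bounds are rounded to integers, propagation is in effect searching for a number with prescribed remainders. Our proof arranges for the remainder in question to be the sum of a subset of given weights.

### 1.2 Prior Hardness Proofs

Call an inequality *monotone binary* if it has the form $ax-by\ge c$, with distinct variables $x,y$ and $a,b>0$. Bordeaux et al. observe that a system of such inequalities has a non-empty fixpoint exactly when it has an integer solution. The substance of their theorem is therefore the hardness of finding such a solution. We know of two routes to it.

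- **Diophantine approximation.** Bordeaux et al. cite Lagarias (1985), who proved that simultaneous Diophantine approximation is NP-complete. That problem is a special case of monotone binary feasibility (see Hochbaum & Naor, 1994). Deppert, Jansen, and Klein (2020) also start from an approximation problem.

- **Residues modulo primes.** The simplest complete argument we know goes back to Stockmeyer and Meyer (1973). It was used for integer programs by Eiben, Ganian, Knop, and Ordyniak (2018) and by Eiben et al. (2019). Each variable of a 3-CNF formula receives its own prime, and one integer $y$ stores a truth assignment in its residues. A first gadget confines each residue to $\{0,1\}$. A second forbids, for each clause, one residue modulo a product of three primes. Both can be written as $c\le y-mz\le c'$. The argument needs a way to generate enough primes. It also needs the Chinese Remainder Theorem, both to construct the forbidden residues and to turn an assignment into a value of $y$.

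Two other constructions are close to ours. Jansen and Kratsch (2015) encode Subset Sum by the partial sums $y_i=y_{i-1}+w_i\delta_i$ with $\delta_i\in\{0,1\}$, which takes three variables per constraint. Briański, Lassota, Pekárková, Pilipczuk, and Reuter (2025) read off the bits of an integer by a chain of divisions with remainder, in a reduction from 3-SAT that also uses constraints on more than two variables.

### 1.3 Our Main Results

We reprove the theorem of Bordeaux et al. in full, including its restriction to monotone binary inequalities (Proposition 1). The only hardness result we assume is that of Subset Sum.

The idea is to replace the partial sums of Jansen and Kratsch by $y_i=By_{i-1}+w_i\delta_i$, where $B$ is a large common multiple of the weights. Then $y_i$ is a multiple of $w_i$. After division by $w_i$, the bit $\delta_i$ is merely the slack of a two-variable inequality and needs no variable of its own. Reduction modulo $B-1$ undoes the multiplications by $B$, as in the classical rule of casting out nines. We are not aware of an earlier appearance of this reduction.

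The constraint graph we obtain is a path, while the prime encoding gives a star. Our coefficients are exponentially large, while those of the prime encoding are polynomially bounded. A separate remark shows that the problem is also NP-complete with coefficients in $\{-1,0,1,2\}$, if four variables per inequality are allowed (Proposition 2).

### 1.4 Outline

**Section 2** defines the propagators and their fixpoints. **Section 3** proves the main theorem. **Section 4**, which that proof does not use, treats small coefficients. **Section 5** concludes.

## 2. Formal Background

### 2.1 Systems of Linear Constraints

An instance has integer variables $x_1,\dots,x_n$, initial bounds $l_i\le x_i\le u_i$, and constraints

$$\sum_{i=1}^n a_{i,k}\,x_i\ge c_k,\qquad k=1,\dots,m.$$

All data are integers written in binary. A *solution* is an integer point within the initial bounds that satisfies every constraint. A *box* is a product of non-empty integer intervals $[x_i^-,x_i^+]\subseteq[l_i,u_i]$. The *constraint graph* joins two variables when some constraint involves both.

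### 2.2 Propagators and Fixpoints

We use the standard bound(R) consistency propagators, as in Bordeaux et al. (2011). Given a box, let

$$q_{i,k}=c_k-\sum_{j\ne i}\max\big(a_{j,k}x_j^-,\ a_{j,k}x_j^+\big).$$

The propagator $L_{i,k}$ performs the update

$$x_i^-:=\max\big(x_i^-,\lceil q_{i,k}/a_{i,k}\rceil\big)\ \text{ if } a_{i,k}>0,\qquad x_i^+:=\min\big(x_i^+,\lfloor q_{i,k}/a_{i,k}\rfloor\big)\ \text{ if } a_{i,k}<0.$$

It does nothing if $a_{i,k}=0$, and returns the empty set if the bounds cross. Since the bounds are integers, a box is left unchanged by every propagator if and only if

$$\min\big(a_{i,k}x_i^-,\ a_{i,k}x_i^+\big)+\sum_{j\ne i}\max\big(a_{j,k}x_j^-,\ a_{j,k}x_j^+\big)\ \ge\ c_k\qquad\text{whenever } a_{i,k}\neq0. \tag{1}$$

**Decision Problem 1 (Fixpoint of Linear Propagators)**
*INPUT: a system of linear inequalities over integer variables, with initial bounds.*
*QUESTION: Do the propagators $L_{i,k}$ have a non-empty common fixpoint, that is, does some box satisfy (1)?*

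## 3. NP-Completeness for Linear Constraints

### 3.1 Fixpoints and Solutions

For monotone binary inequalities the following observation is due to Bordeaux et al. We include its proof.

**Lemma 1** *If every inequality has exactly one positive coefficient, then a non-empty common fixpoint exists if and only if a solution exists.*

**Proof.** For a box consisting of a single point, (1) says that the point satisfies the constraints. So a solution gives a fixpoint.

Conversely, suppose that a box satisfies (1). For each constraint $k$, take the index $i$ with $a_{i,k}>0$. All other coefficients are at most $0$, so (1) reads $\sum_j a_{j,k}x_j^-\ge c_k$. Hence the lower bounds form a solution. $\square$

### 3.2 The Reduction

We use one published result.

**Theorem 1** *(Karp, 1972; Garey & Johnson, 1979) The following problem, Subset Sum, is NP-complete: given positive integers $w_1,\dots,w_N,t$ in binary, decide whether $\sum_i w_i\delta_i=t$ for some $\delta_1,\dots,\delta_N\in\{0,1\}$.*

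**Proposition 1** *Decision Problem 1 is NP-complete. It remains so when all inequalities are monotone binary and the constraint graph is a path.*

**Proof.** The problem is in NP, since we can guess a box and check (1).

For hardness, take an instance of Subset Sum and let

$$B=(2+t+w_1+\dots+w_N)\,w_1\cdots w_N .$$

Then every $w_i$ divides $B$, and both $t$ and $w_1+\dots+w_N$ are less than $B-1$. Put $w_0=1$ and let $r_i=Bw_{i-1}/w_i$, a positive integer. The variables are $x_0\in[0,0]$ and $x_1,\dots,x_N,z\in[0,B^N]$. The constraints are

$$0\le x_i-r_i\,x_{i-1}\le1\qquad(i=1,\dots,N), \tag{2}$$

$$w_N\,x_N=(B-1)\,z+t. \tag{3}$$

Each line is a pair of monotone binary inequalities, and the constraint graph is the path $x_0,\dots,x_N,z$. The system can be written down in polynomial time. By Lemma 1, it suffices to show that it has a solution exactly when the Subset Sum instance does.

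To satisfy (2) is to choose bits $\delta_1,\dots,\delta_N$ freely and set $x_i=r_ix_{i-1}+\delta_i$. Multiplying by $w_i$ gives

$$w_ix_i=B\cdot w_{i-1}x_{i-1}+w_i\delta_i .$$

So $w_ix_i$ is the number with base-$B$ digits $w_1\delta_1,\dots,w_i\delta_i$. In particular $0\le w_ix_i<B^N$, and $x_i$ lies within its bounds.

Since $B\equiv1\pmod{B-1}$, the number $w_Nx_N$ is congruent modulo $B-1$ to its digit sum $\sum_i w_i\delta_i$. That sum is less than $B-1$, so it is the remainder of $w_Nx_N$ on division by $B-1$. Since also $0\le t<B-1$, equation (3) says precisely that this remainder is $t$ and that $z$ is the quotient, which lies in $[0,B^N]$. Thus a choice of bits extends to a solution if and only if $\sum_i w_i\delta_i=t$. $\square$

### 3.3 An Illustration in Base Ten

The proof uses only the two properties of $B$ stated just after its definition. For the weights $1,2,5$ and a target $t\le 8$ we may therefore take $B=10$.

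**Example 1** *With $x_0=0$ substituted, the constraints are*

$$0\le x_1\le1,\qquad 0\le x_2-5x_1\le1,\qquad 0\le x_3-4x_2\le1,\qquad 5x_3=9z+t.$$

*The first three allow exactly the following values of $5x_3$, whose digits display the chosen weights.*

| $5x_3$ | 000 | 005 | 020 | 025 | 100 | 105 | 120 | 125 |
|---|---|---|---|---|---|---|---|---|
| remainder modulo 9 | 0 | 5 | 2 | 7 | 1 | 6 | 3 | 8 |

*For $t=6$ there is a fixpoint, namely $(x_1,x_2,x_3,z)=(1,5,21,11)$. For $t=4$ propagation ends with an empty domain.*

## 4. A Comment on Small Coefficients

Bordeaux et al. show that Decision Problem 1 reduces to Linear Programming when all coefficients lie in $\{-1,0,1\}$. They ask whether it is fixed-parameter tractable with respect to a bound on the coefficients. It is not, unless P = NP. We use the familiar device of expanding coefficients in binary (see, e.g., Ganian & Ordyniak, 2018), taking care to keep one positive coefficient per inequality.

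**Proposition 2** *Decision Problem 1 is NP-complete when every inequality has at most four variables, coefficients in $\{-1,0,1,2\}$ and right-hand side in $\{-1,0,1\}$. The initial bounds are still arbitrary integers written in binary.*

**Proof.** Start from the system (2)–(3), whose variables lie in $[0,U]$ for $U=B^N$. We replace each of its inequalities $ax-by\ge c$ as follows.

Take the least $K$ with $2^K>\max(a,b,|c|)$. Let $\alpha_j,\beta_j,\gamma_j$, for $0\le j<K$, be the binary digits of $2^K-a$, of $b$ and of $c$, the last carrying the sign of $c$. With $e_j=\alpha_jx+\beta_jy+\gamma_j$, the inequality becomes

$$2^Kx\ge\sum_{j<K}2^je_j. \tag{4}$$

Replace it by

$$2s_{j+1}\ge s_j+e_j\quad(0\le j<K),\qquad x\ge s_K, \tag{5}$$

with fresh variables $s_0\in[0,0]$ and $s_1,\dots,s_K\in[-1,2U+1]$.

Adding the inequalities (5) with multipliers $1,2,\dots,2^K$ gives (4). Conversely, suppose that (4) holds. Put $\sigma_0=0$, $\sigma_{j+1}=(\sigma_j+e_j)/2$ and $s_j=\lceil\sigma_j\rceil$. Every $e_j$ lies in $[-1,2U+1]$, hence so does every $\sigma_j$ and every $s_j$. The integer $2s_{j+1}-e_j$ is at least $\sigma_j$, hence at least $s_j$. Finally, (4) says $x\ge\sigma_K$, so $x\ge s_K$.

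The new system therefore has a solution exactly when the old one does. It has polynomial size and the stated form, and each of its inequalities has exactly one positive coefficient. Lemma 1 gives hardness, and membership in NP follows from Proposition 1. $\square$

## 5. Conclusion

The hardness of integer bound propagation follows directly from that of Subset Sum. A chain of two-variable inequalities writes the chosen weights as the digits of a number, and one last equation tests their sum. Proposition 1 uses two variables per inequality and large coefficients, while Proposition 2 uses small coefficients and up to four variables. We have not settled the case in which both restrictions hold at once.
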